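# Outcome-Blind Stacking for CATE Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Q-aggregation competes with the best of $M$ models of the conditional average treatment effect (CATE) at the rate $\log(M)/n$, plus a doubly robust remainder. It is least squares with a penalty that never looks at the outcomes. We ask whether a *constraint* that never looks at the outcomes can do the same. We allow any closed set of convex weights, chosen with full knowledge of the candidates, covariates and treatments. Our main result is that the best such set has regret of order exactly $(\log M)^{3/2}/n$, for every $M$ up to $\exp(\log^2 n)$. The upper bound uses ensembles of $O(\sqrt{\log M})$ models and improves on the rate $\min\{M/n,\sqrt{\log(M)/n}\}$ of ordinary stacking. The matching lower bound holds against every set, on one fixed list of candidates. The extra factor disappears if the weights may differ between two halves of the population: least squares then attains $\log(M)/n$.

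## 1 Introduction

An analyst who wants to personalize a treatment usually holds many fitted models $f_1,\dots,f_M$ of
$$\tau_0(X)=\mathbb E[Y(1)-Y(0)\mid X].$$
A common way to combine them is stacking. One computes a doubly robust proxy label $V$ on $n$ held-out units and minimizes $P_n(V-f_\theta)^2$, where $f_\theta=\sum_j\theta_jf_j$, over some set of weights. This is empirical risk minimization (ERM).

Lan and Syrgkanis (2024) analyze two such sets, the vertices of the simplex and the whole simplex. Neither competes with the best candidate at the optimal rate $\log(M)/n$ of Tsybakov (2003). They state that least squares over an ensemble hypothesis space cannot reach this rate, and they reach it with Q-aggregation instead. For the square loss and a uniform prior, its objective is
$$P_n(V-f_\theta)^2+\nu\sum_j\theta_j\,P_n(f_j-f_\theta)^2 .$$

The penalty depends only on the candidates and the covariates. It could be written down at the design stage of a study, before any outcome is examined (Rubin, 2008). The known lower bounds for stacking do not cover constraint sets built from the same information. How well can plain least squares do if the analyst designs the hypothesis space as carefully as possible, but without outcomes?

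**Contributions and prior work.** We show that the answer for convex weights is $(\log M)^{3/2}/n$ (Theorem 1). A constraint can therefore deliver the $1/n$ rate and the doubly robust remainder, but it loses exactly a factor $\sqrt{\log M}$ to the penalty. We then give a simple hypothesis space with covariate-dependent weights over which least squares is optimal (Theorem 2).

| Method | Regret, apart from confidence and nuisance terms |
|---|---|
| ERM over the vertices | $O(\sqrt{\log(M)/n})$ |
| ERM over the simplex | $O(\min\{M/n,\sqrt{\log(M)/n}\})$ |
| **ERM over the best outcome-blind set of convex weights** | $\Theta((\log M)^{3/2}/n)$ |
| **ERM with weights that differ between two regions** | $O(\log(M)/n)$ |
| Q-aggregation | $O(\log(M)/n)$ |

Earlier optimal procedures that end with a least squares step use the outcomes to choose its feasible set (Audibert, 2007; Lecué and Mendelson, 2009; Gaïffas and Lecué, 2011). Appendix A gives a fuller comparison.

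## 2 Preliminaries

We observe $n$ i.i.d. copies of $(W,D,Y)$, where $D$ is a binary treatment and the covariates $W$ contain $X$. The $M\ge2$ candidates and a nuisance estimate $\hat g$ come from a separate sample and are treated as fixed.

**Model selection with nuisance functions.** Write $V=\hat Y(\hat g)$ for the proxy label. Its bias, and the regret of a function $\phi$, are
$$b(X)=\mathbb E[V\mid X]-\tau_0(X),\qquad \mathcal S(\phi)=\|\phi-\tau_0\|^2-\min_j\|f_j-\tau_0\|^2 .$$
We assume $|V|\le1$ and $|f_j|\le1$; other bounds follow by rescaling. Our upper bounds hold for any such label. The lower bound uses the doubly robust label
$$V=\hat\mu(1,W)-\hat\mu(0,W)+\frac{D-\hat p(W)}{\hat p(W)(1-\hat p(W))}\,\big(Y-\hat\mu(D,W)\big)\tag{1}$$
under unconfoundedness. An *instance* consists of a distribution, candidates and $\hat g$ satisfying these conditions.

**Outcome-blind stacking.** An *outcome-blind stacking rule* chooses a nonempty closed subset $\Theta_n$ of the probability simplex. The choice may depend on the candidates, on $\hat g$, on the law of $(W,D)$, on the observed $(W_i,D_i)$ and on independent randomness. The rule returns $\hat f=f_{\hat\theta}$, where $\hat\theta$ minimizes $P_n(V-f_\theta)^2$ over $\Theta_n$. Ties may be broken in any measurable way.

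For given $n$ and $M$, a procedure *has guarantee* $(\kappa,A)$ if, for every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathcal S(\hat f)\le\frac{\kappa+A\log(1/\delta)}{n}+A\|b\|^2.\tag{2}$$
The main corollary of Lan and Syrgkanis (2024) says that causal Q-aggregation has guarantee $(O(\log M),O(1))$.

**Notation.** We write $\|\cdot\|$ for the $L^2(P)$ norm, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product, and $|\cdot|$ for the Euclidean norm. We set $L_n(\phi)=P_n(V-\phi)^2$. A candidate closest to $\tau_0$ is denoted $f_*$, and $e_j$ is a standard basis vector.

## 3 Stacking with Convex Weights

**Theorem 1 (Main Theorem).**

(a) *There is a universal constant $A_0$ such that, for all $n$ and $M$, least squares over the set $\Theta_n$ of Section 3.1 has guarantee $(A_0(\log M)^{3/2},A_0)$.*

(b) *For every $A\ge1$ there are $c>0$ and $M_0$ with the following property. If $M_0\le M\le\exp(\log^2n)$ and an outcome-blind stacking rule has guarantee $(\kappa,A)$, then $\kappa\ge c(\log M)^{3/2}$.*

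### 3.1 The Constraint Set

A natural first attempt is the set of all two-model ensembles, since greedy Q-aggregation needs only two models. This fails even with infinite data. In the plane, take $f_1=(0,r)$ and $f_{2},f_3=(\pm1,-r)$ with $r$ small. Let $\tau_0=(0,2r^3)$ and let the label have mean $(0,-2r^3)$. Least squares over the three edges returns $(0,-r)$. Its regret is $8r^4$, while the squared bias is only $16r^6$.

The trouble is that an ensemble of distant models has landed near another candidate. Adding three-model ensembles repairs this example but creates the same problem one level up. Our construction ends the recursion by requiring larger ensembles to have fewer candidates nearby.

Let $k=\lceil\sqrt{\log_2M}\rceil$. Call a probability vector $\theta$ *admissible* if it can be written as
$$\theta=\sum_{s=0}^{k}\beta_se_{u_s}+\sum_{i=1}^mw_ie_{j_i},\qquad \beta_s,w_i\ge0,\quad 0\le m\le k+1,$$
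and there are radii $\rho_i>0$, with $\rho_{i+1}\le\rho_i/2$, such that for each $i\le m$
$$\|f_{j_i}-f_\theta\|_n\le(17-\sqrt{w_i})\,\rho_i,\tag{A1}$$
$$\#\big\{j:\|f_j-f_\theta\|_n\le(1+\sqrt{w_i})\,\rho_i\big\}\le M2^{-ki}.\tag{A2}$$
Indices may repeat. We call the first $k+1$ terms the *free slots* and the others the *extra terms*.

Let $\Theta_n$ be the closure of the admissible vectors. It depends only on the distances $\|f_i-f_j\|_n$, and its elements have at most $2k+2$ nonzero weights.

The exponent comes from a balance between the two kinds of term. The free slots give $k$ directions in which an ensemble can move away from the candidates. Each such move divides the number of nearby candidates by $2^k$, so about $\log_2(M)/k$ extra terms suffice. The total $k+\log_2(M)/k$ is smallest at $k\approx\sqrt{\log_2 M}$, and each term costs $\log(M)/n$.

### 3.2 Why No Other Set Does Better

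Suppose an ensemble in $\Theta_n$ and a candidate lie at distance $r$ and fit almost equally well. A bias of size $\gamma r$ can make least squares pick the wrong one, at a cost of order $\gamma r^2$. Guarantee (2) allows only order $\gamma^2r^2$. So $\Theta_n$ must contain a point between the two.

The proof repeats this argument $T$ times, forcing ensembles of at least $T$ models into $\Theta_n$. To have a candidate close to each successive ensemble, it uses a grid with $e^{O(T)}$ points in each of $O(T)$ dimensions. This is affordable when $T^2\lesssim\log M$. The forced ensembles then overfit noise by $T\log(M)/n$.

**Remark 1 (Scope and computation).** Part (b) uses the fact that one rule satisfies (2) at all levels of bias and confidence, as Q-aggregation does. It does not address rules tuned to a single known level. Part (a) is a statistical result: its constants are large, and we do not give an efficient algorithm for minimizing over $\Theta_n$.

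## 4 Stacking with Covariate-Dependent Weights

Call a set $E$ of covariate values *balanced* if
$$\|(f_i-f_j)1_S\|\ge\tfrac12\|f_i-f_j\|\qquad\text{for all } i,j \text{ and both } S\in\{E,E^c\}.$$
Consider the models that follow one candidate everywhere and mix in a second candidate on only one of the two regions:
$$\mathcal G_E=\big\{f_i+t\,(f_j-f_i)1_S:\ i,j\le M,\ t\in[0,1],\ S\in\{E,E^c\}\big\}.$$

**Theorem 2 (Guarantees for Two-Region Stacking).** *Let $E$ be a fixed balanced set. With probability at least $1-\delta$, every minimizer $\hat f$ of $L_n$ over $\mathcal G_E$ satisfies*
$$\mathcal S(\hat f)\le C\Big(\frac{\log(M/\delta)}n+\|b\|^2\Big),$$
*where $C$ is a universal constant.*

If the law of $X$ is atomless, Lyapunov's convexity theorem gives a balanced set that depends only on that law and the candidates. In general, one can append an independent fair coin to $X$ and let $E$ be the event "heads". The coin changes neither $\tau_0$ nor $b$, and the hypothesis space then requires no knowledge of the distribution. The minimizer is found by $2M^2$ one-dimensional regressions.

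## 5 Doubly Robust Stacking

Under unconfoundedness, let $\mu_0(D,W)=\mathbb E[Y\mid D,W]$ and $p_0(W)=\mathbb E[D\mid W]$. Let $a_0=(D-p_0)/(p_0(1-p_0))$, and define $\hat a$ from $\hat p$ in the same way. The label (1) satisfies the standard mixed bias identity
$$b=\mathbb E[(\hat a-a_0)(\mu_0-\hat\mu)\mid X].$$
Jensen's inequality and Cauchy–Schwarz give the following.

**Corollary 3.** *With the label (1), least squares over $\Theta_n$ satisfies, with probability at least $1-\delta$,*
$$\|\hat f-\tau_0\|^2\le\min_j\|f_j-\tau_0\|^2+O\Big(\frac{(\log M)^{3/2}+\log(1/\delta)}n+\|\hat a-a_0\|_{L^4}^2\|\hat\mu-\mu_0\|_{L^4}^2\Big).$$
*Least squares over $\mathcal G_E$ satisfies the same bound with $\log M$ in place of $(\log M)^{3/2}$.*

Both upper bounds also apply to the instrumental variable label of Lan and Syrgkanis (2024), with the bias computed there.

## Appendix A. Detailed Comparison with Prior Works

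**Least squares over particular sets.** Selecting a single candidate incurs regret of order $\sqrt{\log(M)/n}$ in the worst case; see Gaïffas and Lecué (2011). Least squares over the simplex is optimal against the best convex combination (Lecué, 2013), but not against the best candidate (Lecué and Mendelson, 2009). Nie and Wager (2021) and Han and Wu (2022) use stacking for the CATE. To our knowledge, the literature contains no analysis of the best covariate-dependent constraint set.

**Optimal aggregation.** The star algorithm of Audibert (2007) minimizes over segments that start at the empirically best candidate. Lecué and Mendelson (2009) and Gaïffas and Lecué (2011) first discard candidates with large empirical loss. All of these sets depend on outcomes. Theorem 2 can be read as merging the two stages of the star algorithm into one least squares problem.

Q-aggregation (Dai, Rigollet and Zhang, 2012; Lecué and Rigollet, 2014) changes the objective. So do exponential weights, recently shown to be optimal in expectation by Høgsgaard, Rebeschini and Wegel (2026).

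**Borrowed ideas.** The offset inequality (3) below originates in the analysis of the star algorithm by Liang, Rakhlin and Sridharan (2015). Kanade, Rebeschini and Vaškevičius (2022) show that this inequality and sparsity together imply fast rates with high probability. Lemma 5 is their principle with a bias term, and we include a proof for completeness. The use of near-ties to exploit non-convexity goes back to Lee, Bartlett and Williamson (1996). The new parts are the two hypothesis spaces and the iterated lower bound construction.

## Appendix B. Proofs of the Upper Bounds

### B.1 Preliminaries

Let $\mathcal G$ be a class containing $f$, and put $r=\|\phi-f\|_n$. We say that $\phi$ is *$C$-reachable from $f$* if, on the sample, it has a finite expansion
$$\phi-f=\sum_sc_sv_s,\qquad c_s\ge0,\quad\sum_sc_s\le C,\quad\|v_s\|_n\le r,\quad f+\frac{v_s}{2C}\in\mathcal G.$$
This holds trivially when $r=0$. For $r>0$ we use the normalization
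$$\bar x=\frac{r\,x}{r+\|x\|_n},\qquad\text{so that}\qquad \|\bar x\|_n\le r,\quad x=\Big(1+\frac{\|x\|_n}{r}\Big)\bar x .$$

**Lemma 4.** *Let $\hat f$ minimize $L_n$ over $\mathcal G$. If $\hat f$ is a $\|\cdot\|_n$-limit of functions that are $C$-reachable from $f$, then*
$$L_n(\hat f)-L_n(f)\le-\frac{\|\hat f-f\|_n^2}{4C^2}.\tag{3}$$

*Proof.* Let $\phi$ be reachable. By adding the zero vector to its expansion, assume $\sum_s c_s=C$. Then
$$L_n(\hat f)-L_n(f)\le\sum_s\frac{c_s}C\Big[L_n\Big(f+\frac{v_s}{2C}\Big)-L_n(f)\Big]\le-\frac{\langle V-f,\phi-f\rangle_n}{C^2}+\frac{\|\phi-f\|_n^2}{4C^2}.$$
Let $\phi\to\hat f$. Since $L_n(\hat f)\le L_n(f)$, we have $\langle V-f,\hat f-f\rangle_n\ge\frac12\|\hat f-f\|_n^2$, which gives (3). ∎

**Lemma 5.** *Let $\mathcal H_1,\dots,\mathcal H_J$ be fixed convex sets of functions of $X$. Suppose each contains $0$, is uniformly bounded by $2$, and spans at most $d$ dimensions. Fix $c\in(0,1]$ and $\xi\ge0$, and let $\epsilon^2=(d+\log(2J/\delta))/n$. With probability at least $1-\delta$, every $h\in\bigcup_s\mathcal H_s$ with*
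$$L_n(f_*+h)-L_n(f_*)\le-c\|h\|_n^2+\xi$$
*satisfies $\mathcal S(f_*+h)\le\xi+C_c(\epsilon^2+\|b\|^2)$, where $C_c$ depends only on $c$.*

*Proof.* We use Talagrand's inequality (Bousquet, 2002) in the following form. If a separable class satisfies $|\psi|\le B$ and $P\psi^2\le v^2$, then with probability at least $1-e^{-t}$,
$$\sup_\psi|(P_n-P)\psi|\le C\Big(\mathbb E\sup_\psi|(P_n-P)\psi|+v\sqrt{t/n}+Bt/n\Big).$$

Let $\zeta=V-f_*$. The set $\{h\in\mathcal H_s:\|h\|\le\varrho\}$ has Rademacher average at most $\varrho\sqrt{d/n}$. Apply symmetrization, contraction, Talagrand's inequality and a union bound. With probability at least $1-\delta$, on all these sets,
$$|(P_n-P)h^2|\vee|(P_n-P)\zeta h|\le C'(\varrho\epsilon+\epsilon^2).$$
Take $\varrho=C''\epsilon/c$ with $C''$ large enough that the right side is at most $c\varrho^2/8$. When $\|h\|>\varrho$, apply this bound to $\varrho h/\|h\|\in\mathcal H_s$. It follows that for every $h$ both deviations are at most $\frac c8(\|h\|^2+\varrho^2)$.

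The hypothesis on $h$ reads $(1+c)P_nh^2-2P_n\zeta h\le\xi$. Therefore
$$\mathcal S(f_*+h)=\|h\|^2-2P\zeta h+2Pbh\le\xi-\frac c2\|h\|^2+\frac c2\varrho^2+2\|b\|\|h\|\le\xi+\varrho^2+\frac{2\|b\|^2}{c}.\qquad∎$$

### B.2 Admissible Ensembles Are Reachable

**Lemma 6.** *In the class $\{f_\theta:\theta\in\Theta_n\}$, every admissible ensemble is $1250$-reachable from every candidate.*

*Proof.* Fix an admissible $\theta$ and a candidate $f$ with $r=\|f_\theta-f\|_n>0$. Put $\lambda=1/2500$. Call the extra term $i$ *light* if $\sqrt{w_i}\rho_i\le4r$, and *heavy* otherwise. Split
$$f_\theta-f=\sum_{i\text{ light}}w_i(f_{j_i}-f)+h(\beta),$$
where
$$h(\beta')=\sum_{s=0}^k\beta'_s(f_{u_s}-f)+\sum_{i\text{ heavy}}w_i(f_{j_i}-f).$$

*Light terms.* The weights sum to at most one and the radii decrease geometrically, so
$$\sum_{i\text{ light}}w_i\rho_i\le4r+\sum_{i:\,\rho_i>4r}\frac{16r^2}{\rho_i}\le12r.$$
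By (A1), $\sum_{i\text{ light}}w_i\|f_{j_i}-f\|_n\le r+17\cdot12r=205r$. Every two-model ensemble is admissible. Hence the light terms expand in the vectors $\overline{f_{j_i}-f}$ with total coefficient at most $206$. We also obtain
$$\|h(\beta)\|_n\le R:=206r .$$

*Heavy terms remain valid.* Let $\Sigma$ be the simplex of vectors $\beta'\ge0$ with the same sum as $\beta$. Consider a function
$$\phi=f+t\,h(\beta'),\qquad\beta'\in\Sigma,\quad 0<t\le\tfrac14,\quad\|\phi-f\|_n\le r.\tag{4}$$
It is a convex combination with weights $t\beta'$ on the free slots, weights $tw_i$ on the heavy terms, and the remaining weight on $f$. For heavy $i$,
$$\|\phi-f_\theta\|_n\le2r\le\tfrac12\sqrt{w_i}\rho_i\qquad\text{and}\qquad\sqrt{tw_i}\le\tfrac12\sqrt{w_i}.$$
By the triangle inequality, (A1) and (A2) hold at $\phi$ for the heavy terms, with the same radii. Renumbering these terms in order as $1,\dots,l$ only weakens (A2). To make $\phi$ admissible, it remains to find a place for $f$.

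*Case 1: some $\beta^0\in\Sigma$ with a zero coordinate has $\|h(\beta^0)-h(\beta)\|_n\le R$.*

If $\beta$ itself has a zero coordinate, take $\beta^0=\beta^1=\beta$. Otherwise extend the ray from $\beta^0$ through $\beta$ to a boundary point $\beta^1$ of $\Sigma$. In either case $\beta=\omega\beta^0+(1-\omega)\beta^1$ for some $\omega\in[0,1]$. Since $h$ is affine,
$$\omega\|h(\beta^0)\|_n\le2R,\qquad(1-\omega)\|h(\beta^1)\|_n\le3R .$$
For $s=0,1$, the function $f+\lambda\overline{h(\beta^s)}$ has the form (4) with one free slot empty. Placing $f$ in that slot makes it admissible. So $h(\beta)$ has an expansion with total coefficient at most $1+5R/r=1031$.

*Case 2: there is no such $\beta^0$.*

Identify functions with their values on the sample. Every ray from $\beta$ within the affine hull of $\Sigma$ moves $h$ by more than $R$ before it leaves $\Sigma$. Hence $h$ is injective on that hull. Moreover, $h(\Sigma)$ contains $h(\beta)+\mathcal B$, where $\mathcal B$ is a centered $k$-dimensional ball of radius $R$. Set
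$$t=\frac{\lambda r}{2R},\qquad\rho=\frac{tR}8,\qquad\phi_z=f+t(h(\beta)+z)\quad(z\in\mathcal B).$$
Each $\phi_z$ has the form (4). We make $f$ its extra term number $l+1$, with radius $\rho$. The radii still halve, because $\rho\le r$ and heavy radii exceed $4r$. Condition (A1) holds because $\|\phi_z-f\|_n\le2tR=16\rho$.

At most $M2^{-kl}$ candidates lie within $3r$ of $f_\theta$. This follows from (A2) for the last heavy term, and is trivial if $l=0$. Since $f$ is one of them, $kl\le\log_2M$. So $l+1\le k+1$, as required.

Only these candidates can lie within $2\rho$ of $\phi_z$. Draw $z$ uniformly from $\mathcal B$. Then $\phi_z$ is uniform on a $k$-dimensional ball of radius $8\rho$, so any given point lies within $2\rho$ of it with probability at most $4^{-k}$. The expected number of candidates within $2\rho$ of $\phi_z$, plus the corresponding number for $\phi_{-z}$, is therefore at most
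$$2\cdot4^{-k}M2^{-kl}\le M2^{-k(l+1)}.$$
For some $z$, both $\phi_z$ and $\phi_{-z}$ thus satisfy (A2) and are admissible. The two vectors $(h(\beta)\pm z)\,r/(2R)$ have norm at most $r$, and they expand $h(\beta)$ with total coefficient $2R/r=412$.

In both cases the total, including the light terms, is at most $1237$. ∎

### B.3 Putting It All Together

*Proof of Theorem 1(a).* By Lemmas 4 and 6, inequality (3) holds for $f=f_*$ with $C=1250$, on every sample. Apply Lemma 5 with $\xi=0$ to the sets
$$\operatorname{conv}\{f_*,f_{i_1},\dots,f_{i_{2k+2}}\}-f_* .$$
These sets are deterministic, and their union contains $\hat f-f_*$. There are at most $M^{2k+2}$ of them, each of dimension at most $2k+2$. Thus $n\epsilon^2=O((\log M)^{3/2}+\log(1/\delta))$. ∎

*Proof of Theorem 2.* Let $\epsilon_0=C_0\sqrt{\log(M/\delta)/n}$ with $C_0$ a large constant. By Bernstein's inequality, with probability at least $1-\delta/2$, each of the $2M$ functions $x=(f_i-f_*)1_S$ satisfies
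$$\|x\|_n\le2\|x\|+\epsilon_0,\qquad\|x\|\le2\|x\|_n+\epsilon_0 .$$
Combining these bounds with balance gives
$$\|(f_i-f_*)1_S\|_n\le8\|(f_i-f_*)1_{S^c}\|_n+5\epsilon_0 .$$

Write $\hat f=f_i+t(f_j-f_i)1_S$ and $r=\|\hat f-f_*\|_n$. Then
$$\hat f-f_*=(f_i-f_*)1_{S^c}+(1-t)(f_i-f_*)1_S+t(f_j-f_*)1_S .$$
Suppose $r\ge5\epsilon_0$. The three summands have empirical norms at most $r$, $9r$ and $10r$. Each is a nonnegative multiple of a function $x$ such that $f_*+t'x\in\mathcal G_E$ for all $t'\in[0,1]$. After normalization, $\hat f$ is therefore $22$-reachable from $f_*$, and Lemma 4 applies.

If $r<5\epsilon_0$, we use only $L_n(\hat f)\le L_n(f_*)$. In both cases
$$L_n(\hat f)-L_n(f_*)\le-r^2/44^2+\epsilon_0^2 .$$
Now apply Lemma 5, with failure probability $\delta/2$, to the $M^2$ sets
$$\big\{\phi1_E+\phi'1_{E^c}-f_*:\ \phi,\phi'\in\operatorname{conv}\{f_*,f_i,f_j\}\big\}.$$
Each has dimension at most $4$. ∎

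## Appendix C. Proof of the Lower Bound

### C.1 The Candidates and the Instances

Let $T=\lfloor c_0\sqrt{\log M}\rfloor$, where $c_0=c_0(A)$ is small. Define
$$\gamma=\frac1{32A},\qquad Q=\Big\lceil\frac{32}{\gamma^3}\Big\rceil,\qquad\eta=\frac{\gamma^4}{2000},\qquad K=\Big\lceil\frac{T\log(1/\gamma)}\gamma\Big\rceil,$$
and, for $0\le k\le K$,
$$r_k=Q^{2K-k},\qquad\ell_k=Q^{k-4K},\qquad R_k=\frac{r_k^2}{2\ell_k}.$$
Asymptotic notation refers to $T\to\infty$. Its constants depend only on $A$, and not on $c_0$. We may assume $\kappa\le T^3$, since otherwise there is nothing to prove.

The covariate $W=X$ is uniform on $N$ cells. A vector $x\in\mathbb R^N$ represents the function with values $\sqrt{N/n}\,x$. The squared $L^2(P)$ norm of this function is $|x|^2/n$. There are three groups of cells:

- $K$ *position cells*;
- $T^3$ *sign cells*, arranged in $T$ blocks of size $T^2$;
- *tag cells* $(k,i,v)$ with $0\le k\le K$, $1\le i\le L$ and $v\in\{0,1\}$, where $L$ is specified below.

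There is one candidate for each combination of the following three items:

1. a level $k\in\{0,\dots,K\}$;
2. a position part in the grid $(K^{-1}\mathbb Z\cap[0,r_0])^K$;
3. a sign part that is either zero, or has entries $\pm\eta s$ on one block and zero elsewhere, for a single integer $1\le s\le2^K$.

This gives $M'=e^{O(T^2)}$ candidates. Assign them distinct binary words of length $L=\lceil\log_2M'\rceil$. A candidate of level $k$ with word $(v_i)$ equals $1$ on the tag cells $(k,i,v_i)$ and $0$ on all other tag cells.

We have $N=O(T^3)$, and $M'\le M$ if $c_0$ is small. Fill the list with copies of one candidate, and merge the weights on copies in what follows.

In every instance, $D$ is Bernoulli$(3/4)$ and independent of $X$ and the potential outcomes. We take $\hat p=1/2$ and $\hat\mu=0$, so that (1) becomes $V=2(2D-1)Y$. We use two kinds of outcomes.

- **Biased instances.** For functions $\tau$ and $b$, let $Y(1)=b+\tau/2$ and $Y(0)=b-\tau/2$. Then $V=\tau+2b(2D-1)$. The CATE is $\tau$ and the bias is $b$.
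- **Noisy instances.** With an independent fair sign $\varepsilon$, let $Y(1)=-Y(0)=\tau/2+\varepsilon/4$. Then $V=\tau+\varepsilon/2$. The CATE is $\tau$ and the bias is zero.

All vectors used below have entries of size $e^{O(T)}$. Since $n\ge e^{T/c_0}$, the bounds $|V|\le1$ and $|f_j|\le1$ hold when $c_0$ is small.

Couple all instances by using the same $(X_i,D_i,\varepsilon_i)$ and the same internal randomness. Because the rule is outcome-blind, **it uses the same set $\Theta_n$ in all of them.**

### C.2 Forcing One More Model into an Ensemble

A *chain* $J=(j_0,\dots,j_k)$ is a list of candidates with the following properties:

- $j_l$ has level $l$;
- its position $a_l$ vanishes beyond coordinate $l$, and $a_l(l)=r_l$ for $l\ge1$;
- $j_0$ has zero position and zero sign part.

Let $U_J$ be the set of tag cells on which all members of $J$ vanish. For a weight vector $\theta$, let $\Lambda_J(\theta)$ be the sum of the entries of $f_\theta$ over $U_J$. Every candidate outside $J$ has an entry $1$ in $U_J$. So $\Lambda_J(\theta)$ bounds the weight that $\theta$ places outside $J$. It can only decrease when the chain is extended.

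To each chain $J$ we attach a biased instance. Its CATE equals $-R_k$ on $U_J$ and zero on all other tag and sign cells. On the position cells,
$$\tau=a_k-(\tfrac12-\gamma)r_ke_k,\qquad b=-2\gamma r_ke_k,$$
and $b$ vanishes on all other cells. For $k=0$, both position vectors are zero. Let $\theta^J\in\Theta_n$ be the output of the rule on this instance, and let $x^J$ be the position part of $f_{\theta^J}$.

There are $e^{O(T^3)}$ chains. By (2) and a union bound, with probability at least $0.9$, every chain satisfies
$$n\mathcal S(f_{\theta^J})\le O(T^3)+4A\gamma^2r_k^2=(\gamma/8+o(1))\,r_k^2.\tag{5}$$
Let $\omega_c$ be $N/n$ times the number of observations in cell $c$. Since $N^2/n\to0$, Chebyshev's inequality gives the following with probability $1-o(1)$: uniformly over cells, $\omega_c=1+o(1)$ and the treated fraction is $3/4+o(1)$. Let $\Omega$ be the intersection of these two events.

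**Lemma 7.** *On $\Omega$, for large $T$, every chain satisfies $\Lambda_J(\theta^J)\le\ell_k$. If $k\ge1$, then also*
$$|x^J-a_k|\le r_k,\qquad1.5\gamma\le\frac{x^J(k)}{r_k}\le1-1.5\gamma+o(1).$$
*The upper bound on $x^J(k)$ is asserted when $|a_k-r_ke_k-x^{J^-}|\le2$, where $J^-=(j_0,\dots,j_{k-1})$.*

*Proof.* The sign and tag parts of any ensemble have total squared norm at most $T^24^K+L=o(r_k^2)$. The regret is at least the excess risk over $f_{j_k}$. For $k=0$, inequality (5) therefore gives $2R_0\Lambda_J(\theta^J)\le r_0^2$.

For $k\ge1$, write $\tau_{\rm pos}$ for the position part of $\tau$. Inequality (5) gives
$$|x^J-\tau_{\rm pos}|^2+2R_k\Lambda_J(\theta^J)\le\big[(\tfrac12-\gamma)^2+\tfrac\gamma8+o(1)\big]r_k^2\le\tfrac14(1-\gamma)^2r_k^2.\tag{6}$$
The last step uses $\frac14(1-\gamma)^2-(\frac12-\gamma)^2\ge\gamma/4$. Since $\tau_{\rm pos}(k)=(\frac12+\gamma)r_k$, this proves every claim except the upper bound on $x^J(k)$.

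For that bound, compare $\theta^J$ with the feasible point $\theta^{J^-}$ on the instance $J$. Up to an additive constant,
$$nL_n(f_\theta)=\sum_c\omega_c\big(f_\theta(c)-\bar V_c\big)^2,$$
where $\bar V$ is the vector of cell means. It agrees with $\tau$ except in position cell $k$, where $\bar V_k=(\frac12-\gamma+o(1))r_k$.

Subtract $\omega_cR_k^2$ from each term with $c\in U_J$. All terms remain nonnegative, because tags are nonnegative. At $\theta^{J^-}$, the resulting sum is at most
$$\big[(\tfrac12-\gamma)^2+o(1)\big]r_k^2+(1+o(1))\,2R_k\ell_{k-1}=\big[(\tfrac12-\gamma)^2+\tfrac1Q+o(1)\big]r_k^2 .$$
At $\theta^J$, it is at least $\omega_k(x^J(k)-\bar V_k)^2$. Since $1/Q\le\gamma/8$, optimality of $\theta^J$ gives $|x^J(k)-\bar V_k|\le\frac12(1-\gamma)r_k$. This is the required bound. ∎

### C.3 Controlling the Weights

**Lemma 8.** *On $\Omega$, for large $T$, the following holds for every sign pattern $\sigma\in\{\pm1\}^{T^3}$. There is a chain $J$ such that, in every sign cell $c$,*
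$$\frac{\eta\gamma^2}5\le\sigma_c\,f_{\theta^J}(c)\le\frac{5\eta}\gamma .$$

*Proof.* We build chains $J_0,J_1,\dots$ by adding one candidate at a time. Let $\pi^k$ be $\theta^{J_k}$ restricted to $J_k$ and renormalized. The discarded weight is at most $\ell_k\le Q^{-3K}$. Hence this operation changes the position and sign parts by $o(1)$.

Let $q_k$ be the weight of $j_0$ under $\pi^k$, so that $q_0=1$. Put $q_*=\gamma^T$, and stop at the first $m$ with $q_m\le q_*$. Before stopping, choose $j_k$ as follows.

- Its position is $r_ke_k$ plus the position of $\pi^{k-1}$ rounded down to the grid. The rounding error is at most $1$, so all of Lemma 7 applies.
- For $k\le T$, its sign part is $\eta\lceil q_{k-1}/q_*\rceil\sigma$ on block $k$. For $k>T$, its sign part is zero.

These candidates exist because $1/q_*\le2^K$.

*Stick-breaking form.* Represent $\pi^k$ by fractions $\alpha^k_1,\dots,\alpha_k^k\in[0,1]$, so that
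$$\pi^k(j_l)=\alpha_l^k\prod_{l<i\le k}(1-\alpha_i^k),\qquad q_k=\prod_{i\le k}(1-\alpha_i^k).$$
Define $y_0^k=0$ and $y_l^k=(1-\alpha_l^k)y_{l-1}^k+\alpha_l^ka_l$. Then $y_k^k$ is the position of $\pi^k$, and $y_l^k(l)=\alpha_l^kr_l$. Lemma 7 gives
$$1.4\gamma\le\alpha_k^k\le1-1.4\gamma,\qquad|y_{k-1}^k-a_k|=\frac{|y_k^k-a_k|}{1-\alpha_k^k}\le\frac{2r_k}\gamma.\tag{7}$$

*Later steps barely change earlier fractions.* Let $H=4/\gamma^2$, so that $H/Q\le\gamma/8$. We show by induction on $k$ that
$$\Delta_l^k:=|y_l^k-y_l^{k-1}|\le H^{k-l}r_k\qquad(0\le l<k),\tag{8}$$
$$\gamma\le\alpha_l^k\le1-\gamma,\qquad|y_{l-1}^k-a_l|\le3r_l/\gamma\qquad(1\le l\le k).\tag{9}$$
For fixed $k$ we proceed downward in $l$. Statement (7) gives (9) for $l=k$. It also gives $\Delta_{k-1}^k\le2r_k/\gamma+r_k+1\le Hr_k$.

Suppose (8) holds at some $l\ge1$. Reading coordinate $l$ gives
$$|\alpha_l^k-\alpha_l^{k-1}|\le\Delta_l^k/r_l\le(\gamma/8)^{k-l}.\tag{10}$$
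The changes since step $l$ total at most $\gamma/7$, so (7) gives $\alpha_l^k\in[\gamma,1-\gamma]$. Next, we have the identity
$$y_l^k-y_l^{k-1}=(1-\alpha_l^k)(y_{l-1}^k-y_{l-1}^{k-1})+(\alpha_l^{k-1}-\alpha_l^k)(y_{l-1}^{k-1}-a_l).$$
Together with (9) at step $k-1$, it gives
$$\Delta_{l-1}^k\le\frac{1+3/\gamma}{\gamma}\,\Delta_l^k\le H\Delta_l^k .$$
Finally,
$$|y_{l-1}^k-a_l|\le\frac{2r_l}\gamma+\sum_{i=l+1}^k\Delta_{l-1}^i\le\frac{2r_l}\gamma+\frac{H\gamma r_l}7\le\frac{3r_l}\gamma .$$
This completes the induction.

*The final weights.* By (9), $\gamma^k\le q_k\le(1-\gamma)^k$. So the construction stops at some $m$ with $T\le m\le K$.

For $k\le m$, put $\Pi_k=\prod_{l\le k}(1-\alpha_l^m)$. By (9) and (10),
$$\Big|\log\frac{\Pi_k}{q_k}\Big|\le\frac1\gamma\sum_{l\le k}\sum_{i>k}(\gamma/8)^{i-l}\le\frac14 .$$
Hence $\Pi_k/q_k\in[\frac12,2]$. In particular, $q_m=(1-\alpha_m^m)\Pi_{m-1}$ lies in $[\gamma q_*/2,\,q_*]$.

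On block $k\le T$, the sign part of $\pi^m$ equals $\sigma$ times
$$\eta\Big\lceil\frac{q_{k-1}}{q_*}\Big\rceil\cdot\frac{\alpha_k^m}{1-\alpha_k^m}\cdot\frac{q_m}{\Pi_{k-1}}\ \in\ \Big[\frac{\eta\gamma^2}4,\frac{4\eta}\gamma\Big].$$
Passing from $\pi^m$ back to $\theta^{J_m}$ changes each entry by $o(1)$. ∎

### C.4 Putting It All Together

*Proof of Theorem 1(b).* For each grid point $p$, let $f_p$ be the level-zero candidate with position $p$ and zero sign part. Consider the noisy instance with CATE $f_p$, and put
$$Z_c=\sqrt{N/n}\sum_{i:\,X_i=c}\varepsilon_i .$$
On this instance, for every $h\in\mathbb R^N$,
$$n\big[L_n(f_p+h)-L_n(f_p)\big]=\sum_c\omega_ch_c^2-\sum_cZ_ch_c,\qquad n\mathcal S(f_p+h)=|h|^2.\tag{11}$$

We have $\mathbb EZ_c^2=1$ and $\mathbb EZ_c^4\le4$, so Hölder's inequality gives $\mathbb E|Z_c|\ge1/2$. Changing one observation changes the sum of $|Z_c|$ over sign cells by at most $2\sqrt{N/n}$. By the Efron–Stein inequality, that sum has variance $O(N)=O(T^3)$. Chebyshev's and Markov's inequalities now show that, with probability at least $1/2$, the event $\Omega$ holds together with
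$$\sum_{c\text{ a sign cell}}|Z_c|\ge T^3/4,\qquad|Z|^2\le4N .$$

On this event, apply Lemma 8 with $\sigma_c=\operatorname{sign}Z_c$, breaking ties arbitrarily. Let $p$ be a grid point within distance $1$ of $x^J$, and set $h=f_{\theta^J}-f_p$. The sign cells contribute at most
$$\frac{50\eta^2}{\gamma^2}T^3-\frac{\eta\gamma^2}{20}T^3=-\frac{\eta\gamma^2}{40}T^3$$
to the first expression in (11). On the other cells, $h$ has norm at most $1+2\sqrt L=O(T)$. Those cells contribute $O(T^2+T\sqrt N)=o(T^3)$.

Since $\theta^J\in\Theta_n$, the output $f_p+\hat h$ on the noisy instance $p$ fits at least as well as $f_{\theta^J}$. By (11), $\sum_cZ_c\hat h_c\ge c_1T^3$ for some $c_1=c_1(A)>0$. By Cauchy–Schwarz,
$$n\mathcal S(f_p+\hat h)=|\hat h|^2\ge\frac{c_1^2T^6}{4N}\ge c_2T^3 .$$

The point $p$ is random, but it takes at most $M'$ values. So for some *fixed* $p$, the regret on instance $p$ is at least $c_2T^3/n$ with probability at least $1/(2M')$. This instance has zero bias. Applying (2) with $\delta=1/(4M')$ gives
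$$\kappa\ge c_2T^3-A\log(4M')=c_2T^3-O(T^2).$$
For $M\ge M_0(A)$, the right side is at least $c(\log M)^{3/2}$. ∎
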